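\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,comma]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Emp}{\mathcal{P}}
\newcommand{\cc}{\mathfrak{c}}

\begin{document}

\title{Sets of measures with and without characteristic kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a characteristic kernel on a space yields one on its set of probability measures. For the evaluation $\sigma$-algebra, we show that the usual construction succeeds on every measurable space. For the Borel $\sigma$-algebra of weak convergence, it succeeds on every metrizable space, but we construct a space with a continuous characteristic kernel whose set of probability measures has no characteristic kernel at all. Under the continuum hypothesis, the real line with a finer, locally compact topology and its usual Borel sets is such a space. Consequently, a theorem of Ziegel, Ginsbourger and D\"umbgen on locally compact spaces needs an additional hypothesis.
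\end{abstract}

\section{Introduction}

A kernel on a set $X$ represents probability measures on $X$ by elements of a reproducing kernel Hilbert space (RKHS), their kernel mean embeddings. It is called \emph{characteristic} if different measures have different embeddings. This property makes kernel two-sample tests consistent \citep{Gretton} and kernel scores strictly proper \citep{SZ}.

In distribution regression, or when forecasts of point processes are evaluated, the observations are themselves measures. One then starts from a bounded kernel $k_1$ on $X$ and uses
\begin{equation}\label{eq:k2}
k_2(\mu,\nu):=\varphi\Big(\int_X\int_X k_1(x,x')\diff(\mu-\nu)(x)\diff(\mu-\nu)(x')\Big)
\end{equation}
as a kernel on the set $\M_1(X)$ of probability measures. Here $\varphi$ belongs to the class $\Phi_\infty^+$ of non-constant Laplace transforms of finite non-negative measures on $[0,\infty)$. We ask whether $k_2$ is characteristic whenever $k_1$ is, and, failing that, whether some other kernel on $\M_1(X)$ must be.

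\citet{CS} gave a positive answer for compact metric spaces and exponential $\varphi$. A compact Hausdorff space with a continuous characteristic kernel is metrizable \citep{SZ}, so the next case is that of locally compact spaces. It is treated by \citet[Theorem 5.1]{ZGD}; we refer throughout to the version of June 2022. The first part of their theorem concerns a locally compact Hausdorff space and a bounded, continuous, integrally strictly positive definite $k_1$ with separable RKHS. It states that $k_2$ is then integrally strictly positive definite for the Borel measures of the weak topology on $\M_1(X)$. The second part treats finite measures when $X$ is also Polish, and their Proposition 5.2, which extends a result of \citet{WD}, applies to general Polish spaces. These arguments rest on a metrization theorem or on the measurability of images of Borel sets. We are not aware of an earlier example in which the construction fails.

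In Section \ref{sec:positive}, we show that no assumption on $X$ is needed if $\M_1(X)$ carries the evaluation $\sigma$-algebra. We deduce the Borel statement for all metrizable spaces and, for continuous kernels, for all completely regular Radon spaces. Section \ref{sec:examples} contains our main results, which show that the Borel statement fails in general, whatever kernel is used in place of \eqref{eq:k2}. The first example needs only the usual axioms of set theory (ZFC). The second uses the continuum hypothesis (CH) and satisfies every assumption in the first part of \citet[Theorem 5.1]{ZGD}. The third, also under CH, shows that on empirical measures the failure can begin at any prescribed sample size greater than one. Notation and a necessary condition for characteristic kernels are collected in Section \ref{sec:prelim}, and Section \ref{sec:discussion} says what remains open.

\section{Preliminaries}\label{sec:prelim}

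\subsection{Kernel embeddings}

For a measurable space $(X,\mathcal A)$, let $\M(X)$, $\M_+(X)$ and $\M_1(X)$ be the sets of finite signed, finite non-negative and probability measures. A kernel $k$ is a real, symmetric, positive definite function on $X\times X$, and $H_k$ is its RKHS. We always assume that each $k(\cdot,x)$ is measurable, so that $H_k$ consists of measurable functions. We call $k$ \emph{measurable} if it is $\mathcal A\otimes\mathcal A$-measurable.

If all $f\in H_k$ are $\mu$-integrable, the embedding $\Phi_k(\mu)\in H_k$ is defined by $\langle f,\Phi_k(\mu)\rangle=\int f\diff\mu$. The kernel is \emph{characteristic} if $\Phi_k$ is injective on the probability measures in its domain. For bounded $k$, the domain is $\M(X)$ and
\[
\int_X\int_X k(x,x')\diff\mu(x)\diff\mu(x')=\|\Phi_k(\mu)\|^2\ge0.
\]
Such a kernel is \emph{integrally strictly positive definite} if this quantity is positive for all non-zero $\mu\in\M(X)$.

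The following lemma is used for both the positive and the negative results. Part (b) is essentially \citet[Proposition 5]{FBJ}.

\begin{lemma}\label{lem:L2}
Let $k$ be a kernel on $(X,\mathcal A)$ and $\rho\in\M_+(X)$.
\begin{enumerate}
\item[(a)] There is a separable closed subspace $H_0\subseteq H_k$ such that every function in $H_0^\perp$ vanishes $\rho$-almost everywhere.
\item[(b)] If $k$ is bounded and characteristic, then $H_0+\R$ is dense in $L^2(\rho)$. If $k$ is bounded and integrally strictly positive definite, then $H_0$ is dense.
\item[(c)] If $k$ is characteristic, bounded or not, then $L^2(\rho)$ is separable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(e_i)$ be an orthonormal basis of $H_k$. For a countable index set $I$, put $g_I(x)=\sum_{i\in I}e_i(x)^2\le k(x,x)$. The infimum of $\int(1+g_I)^{-1}\diff\rho$ is attained, namely at the union $I$ of a minimizing sequence. Then $e_i=0$ almost everywhere for each $i\notin I$. Hence (a) holds for the closed span $H_0$ of the $e_i$, $i\in I$.

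Let $\diff\rho'=(1+g_I)^{-1}\diff\rho$. Since $f^2\le\|f\|^2g_I$ for $f\in H_0$, the natural map $H_0\to L^2(\rho')$ is bounded. If $h\in L^2(\rho')$ is orthogonal to $H_0$, then $h^+\rho'$ and $h^-\rho'$ have the same embedding. If $h$ is also orthogonal to the constants, they have the same mass. For characteristic $k$, this forces $h=0$, so $H_0+\R$ is dense in $L^2(\rho')$. For integrally strictly positive definite $k$, the constants are not needed. Finally, $L^2(\rho')$ is isometric to $L^2(\rho)$, and the two norms are equivalent if $k$ is bounded.
\end{proof}

\subsection{Further definitions and notation}

The \emph{evaluation $\sigma$-algebra} $\E$ on a set of measures is generated by the maps $\mu\mapsto\mu(A)$, $A\in\mathcal A$. We write $T\#\mu$ for the image of $\mu$ under $T$, and
\[
\Emp_n(X)=\Big\{\frac1n\sum_{i=1}^n\delta_{x_i}\;\Big|\;x_1,\dots,x_n\in X\Big\}
\]
for the set of empirical measures of sample size $n$.

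Topological spaces are Hausdorff and carry their Borel $\sigma$-algebra. The \emph{weak topology} on a set of measures is generated by the maps $\mu\mapsto\int f\diff\mu$ with $f$ bounded and continuous. A \emph{network} is a family of sets such that every open set is a union of some of them. A space is \emph{Radon} if all its finite Borel measures are inner regular with respect to compact sets.

We write $\omega_1$ for the first uncountable ordinal and $\cc$ for the cardinality of $\R$, so CH says that $\cc=\omega_1$. A measure is \emph{diffuse} if it vanishes on points. By a theorem of \citet{GS}, an atomless probability measure defined on all subsets of a set has a non-separable $L^2$ space; see also \citet[Section 543]{Fremlin}. A diffuse finite measure on all subsets of a subset of $\R$ is atomless. We therefore have the following fact.
\begin{enumerate}
\item[(GS)] A non-zero, finite, diffuse measure defined on all subsets of a set of cardinality at most $\cc$ has a non-separable $L^2$ space.
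\end{enumerate}

\section{Kernels on measures over general spaces}\label{sec:positive}

In this section, $\varphi\in\Phi_\infty^+$ is fixed and $k_2$ is given by \eqref{eq:k2}.

\begin{theorem}\label{thm:positive}
Let $k_1$ be a bounded measurable kernel on an arbitrary measurable space $X$. Then $k_2$ is integrally strictly positive definite on $(\M_1(X),\E)$ if and only if $k_1$ is characteristic. It is integrally strictly positive definite on $(\M_+(X),\E)$ if and only if $k_1$ is integrally strictly positive definite.
\end{theorem}

For Polish $X$ and separable $H_{k_1}$, this follows from \citet[Proposition 5.2]{ZGD}, which uses only that $\Phi_{k_1}$ is measurable and injective. On general spaces, an injective measurable map can send different measures to the same image. We use the linearity of $\Phi_{k_1}$ instead. From \citet[Theorem 3.1]{ZGD} we take the fact that Gaussian kernels on separable Hilbert spaces are integrally strictly positive definite.

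\begin{proof}
A monotone class argument shows that $k_2$ is measurable. If $\mu\ne\nu$ have the same embedding under $k_1$, then $\Phi_{k_2}(\delta_\mu-\delta_\nu)=0$. This proves necessity in both statements.

For sufficiency, Fubini's theorem allows us to assume that $\varphi(t)=e^{-st}$ with $s>0$. Let $\Xi$ be a finite signed measure on $\E$ with $\Phi_{k_2}(\Xi)=0$. Define
\begin{equation}\label{eq:bary}
\rho(A)=\int\frac{\mu(A)}{1+\mu(X)}\diff|\Xi|(\mu),\quad A\in\mathcal A,
\end{equation}
and choose $H_0\subseteq H_{k_1}$ as in Lemma \ref{lem:L2}. Write $\Phi_{k_1}(\mu)=T\mu+R\mu$ with $T\mu\in H_0$ and $R\mu\in H_0^\perp$. The map $T$ and the positive function $g(\mu)=\exp(-s\|R\mu\|^2)$ are measurable, and
\[
k_2(\mu,\nu)=k'(\mu,\nu)\,e^{2s\langle R\mu,R\nu\rangle},\qquad
k'(\mu,\nu):=g(\mu)g(\nu)\,e^{-s\|T\mu-T\nu\|^2}.
\]
Since $e^{2s\langle R\mu,R\nu\rangle}-1$ is a kernel, both $k'$ and $k_2-k'$ are bounded measurable kernels. Their double integrals with respect to $\Xi$ are non-negative and add up to zero. The result on Gaussian kernels now gives $T\#(g\Xi)=0$. In other words, $g\Xi$ vanishes on the $\sigma$-algebra $\sigma(T)$.

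Let $A\in\mathcal A$. By Lemma \ref{lem:L2}(b), there are $f_j\in H_0$ and $a_j\in\R$ with $f_j+a_j\to1_A$ in $L^1(\rho)$, where we take $a_j=0$ in the case of $\M_+(X)$. In both cases,
\[
\int\frac{|\mu(A)-\langle f_j,T\mu\rangle-a_j|}{1+\mu(X)}\diff|\Xi|(\mu)\le\int|1_A-f_j-a_j|\diff\rho\longrightarrow0.
\]
Thus each evaluation map agrees $|\Xi|$-almost everywhere with a $\sigma(T)$-measurable function. It follows that each set in $\E$ differs from a set in $\sigma(T)$ by a $|\Xi|$-null set. Hence $g\Xi=0$, and so $\Xi=0$.
\end{proof}

\begin{corollary}\label{cor:positive}
Let $X$ be completely regular and $k_1$ bounded and measurable. Theorem \ref{thm:positive} holds with the Borel $\sigma$-algebra of the weak topology in place of $\E$ in each of the following cases:
\begin{enumerate}
\item[(i)] $X$ has a countable network;
\item[(ii)] $X$ is a Radon space and $k_1$ is continuous;
\item[(iii)] $X$ is metrizable, not necessarily separable or complete.
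\end{enumerate}
\end{corollary}

\begin{proof}
Only sufficiency needs proof, so let $k_1$ be characteristic. We first show that each $\rho\in\M_+(X)$ is concentrated on a Borel set with a countable network. This is trivial in case (i). In case (ii), the map $x\mapsto k_1(\cdot,x)$ is continuous and injective, so compact sets are metrizable, and a $\sigma$-compact set carrying $\rho$ will do.

In case (iii), note that $k_1$ is measurable with respect to a countably generated sub-$\sigma$-algebra. This $\sigma$-algebra must separate points, so $|X|\le\cc$. Let $U$ be the union of all open $\rho$-null sets, and suppose that $\rho(U)>0$. Since $X$ has a $\sigma$-discrete base, there is a disjoint family of non-empty open null sets $U_i$ whose union is not null. Choose $x_i\in U_i$. Every subset $S$ of the set of these points is Borel, and $S\mapsto\rho(\bigcup_{x_i\in S}U_i)$ is a non-zero diffuse measure. By (GS), this contradicts Lemma \ref{lem:L2}(c). Thus $\rho$ is concentrated on $X\setminus U$. This set is separable, because it has no uncountable disjoint family of non-empty relatively open sets.

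In a space with a countable network, any union of open sets is the union of countably many of them. Together with complete regularity, this gives
\[
\mu(U)=\sup\Big\{\int f\diff\mu\;\Big|\;0\le f\le1_U,\ f\text{ continuous}\Big\}
\]
for all open $U$ and all $\mu\in\M_+(X)$. So $\mu\mapsto\mu(U)$ is lower semicontinuous, and all sets in $\E$ are Borel.

Let $\Xi$ be a finite signed Borel measure with $\Phi_{k_2}(\Xi)=0$. By Theorem \ref{thm:positive}, it vanishes on $\E$. The measure \eqref{eq:bary} is concentrated on a Borel set $X_0$ with a countable network $\mathcal N$, so $|\Xi|$ is concentrated on $P=\{\mu\mid\mu(X\setminus X_0)=0\}\in\E$. It remains to show that relatively open subsets of $P$ belong to $\E$.

Let $\mathcal G$ be the countable family of finite maxima of functions $q1_{\overline N}$ with $N\in\mathcal N$ and rational $q\ge0$. On $X_0$, every bounded continuous $f\ge0$ is the limit of an increasing sequence from $\mathcal G$. The sets $\{\int f\diff\mu>a\}$ with such $f$ and the sets $\{\mu(X)<a\}$ form a subbase of the weak topology. Therefore the finite intersections of the sets $\{\int g\diff\mu>q\}$ and $\{\mu(X)<q\}$, with $g\in\mathcal G$ and $q$ rational, induce a countable network on $P$. They belong to $\E$, which completes the proof.
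\end{proof}

\section{Sets of measures without characteristic kernels}\label{sec:examples}

\subsection{General results}

A \emph{refinement} is a subset $X$ of $\R$ with a first countable, completely regular topology that contains the usual one. On a refinement, the Gaussian kernel $k_1(x,x')=\exp(-(x-x')^2)$ is bounded, continuous and measurable, and its RKHS is separable. In this section, $k_1$ is always this kernel, and sets of measures carry the Borel $\sigma$-algebra of the weak topology.

\begin{theorem}\label{thm:ZFC}
There is a refinement $X$ on which $k_1$ is integrally strictly positive definite, but such that no kernel on $\M_1(X)$, or on $\Emp_2(X)$, is characteristic.
\end{theorem}

\begin{theorem}\label{thm:CH}
Assume CH. There is a locally compact refinement $X$ whose points are all real numbers and whose Borel sets are the usual ones, such that no kernel on $\M_1(X)$, or on $\Emp_2(X)$, is characteristic.
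\end{theorem}

\begin{theorem}\label{thm:n}
Assume CH and let $n\ge1$. There is a refinement $X$ with the usual Borel sets such that $k_2$ is integrally strictly positive definite on $\Emp_1(X),\dots,\Emp_n(X)$ for every $\varphi\in\Phi_\infty^+$, while no kernel on $\Emp_{n+1}(X)$ is characteristic.
\end{theorem}

The space in Theorem \ref{thm:CH} has the same measures as $\R$, so $k_1$ is integrally strictly positive definite on it. As CH is consistent relative to ZFC, the first part of \citet[Theorem 5.1]{ZGD} cannot be proved as stated. Its proof applies the metrization theorem of \citet{SBSM}, which assumes that the functions in $H_{k_1}$ vanish at infinity. Corollary \ref{cor:positive} gives hypotheses under which the statement is true. The second part of their theorem is not affected.

In all three examples, we construct a Borel probability measure $\Xi$ on the set of measures for which $L^2(\Xi)$ is not separable. By Lemma \ref{lem:L2}(c), this excludes even unbounded and merely separately measurable kernels. It also excludes consistent two-sample tests of any other kind. Indeed, a sequence of product-measurable tests involves only a countably generated $\sigma$-algebra $\mathcal B_0$. If $h\ne0$ is orthogonal to the $\mathcal B_0$-measurable functions in $L^2(\Xi)$, then the normalizations of $h^+\Xi$ and $h^-\Xi$ are mutually singular but agree on $\mathcal B_0$.

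The constructions use several ideas from set-theoretic topology. Lemma \ref{lem:core} combines the recursion of \citet{vD} with the idea of Dieudonn\'e's measure on $\omega_1$. The topologies in Theorem \ref{thm:CH} are versions of the Kunen line \citep{JKR}. Examples of well-behaved spaces with badly behaved products were given by \citet{Michael} for covering properties of prescribed finite powers, and by \citet{Wage} for the Radon property. Here we need a non-separable measure on the diagonal of a product, while all measures on the factors remain determined by the usual Borel sets.

Let $D\subseteq[0,1]$ be the Cantor set, identified with $\{0,1\}^\omega$, and let $\lambda$ be the fair coin tossing measure on $D$. Put $d(w,y)=2^{-q}$ if $w$ and $y$ first differ in the $q$th place, $q\ge1$. Balls refer to $d$ and are open and closed. Each \emph{shell} $S_q(y)=\{w\mid d(w,y)=2^{-q}\}$ is a ball, and a ball not containing $y$ lies in a single shell around $y$.

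Fix pairwise disjoint sets $D_\alpha\subseteq D$, $\alpha<\omega_1$, each of which meets every closed set of positive $\lambda$-measure in $\cc$ points. They exist by a recursion of length $\cc$, since there are $\cc$ such closed sets and each has $\cc$ points. The \emph{level} of $y\in D_\alpha$ is $\ell(y)=\alpha$.

We shall choose a set $Y\subseteq\bigcup_\alpha D_\alpha$. To each $y\in Y$ whose level is a limit ordinal, we shall attach points $z_j=z_j(y)\in Y$ and balls $B_j(y)$, $j\ge0$, such that
\begin{equation}\label{eq:ladder}
\ell(z_j)\text{ increases strictly to }\ell(y),\qquad d(z_{j+1},y)\le d(z_j,y)^2,\qquad z_j\in B_j(y)\not\ni y.
\end{equation}
Nothing is attached to the other points, and unions over $j$ are then empty. Define by recursion on the level
\[
V(y)=\{y\}\cup\bigcup_j\big(V(z_j)\cap B_j(y)\big).
\]
Call $F\subseteq Y$ \emph{stable} if it contains every $y$ for which infinitely many $z_j(y)$ lie in $F$. Finite unions and arbitrary intersections of stable sets are stable.

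\begin{lemma}\label{lem:core}
These choices can be made so that there are a probability measure $\rho$ on a $\sigma$-algebra on $Y$ containing all stable sets, and stable sets $G_\xi$, $\xi<\omega_1$, with the following properties.
\begin{enumerate}
\item[(a)] $\rho(G_\xi\triangle G_\eta)=1/2$ whenever $\xi\ne\eta$.
\item[(b)] If $y\in G_\xi$, then $V(y)\cap B\subseteq G_\xi$ for some ball $B$ containing $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=\{0,1\}^{\omega_1}$ with its Haar probability measure $m$, which is a Radon measure. Let $\pi$ denote restriction to the first $\omega$ coordinates. A \emph{cylinder} is a subset of $Z$ obtained by prescribing finitely many coordinates.

\emph{Step 1: the set $Y$.} We construct $Y_\alpha=Y\cap D_\alpha$ by recursion on $\alpha$, together with a point $c(y)\in Z$ satisfying $\pi c(y)=y$ for each $y\in Y_\alpha$. If $\alpha$ is not a limit, choose for every cylinder $C$ a different point $y\in D_\alpha\cap\pi(C)$, and take $c(y)\in C$. Then $c(Y_\alpha)$ is dense in $Z$.

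Let $\alpha$ be a limit. For a sequence $(A_r)_{r\ge1}$ of countable subsets of $\bigcup_{\beta<\alpha}Y_\beta$, consider the compact set
\[
L=\bigcap_r\bigcap_{\beta<\alpha}\overline{\{c(w)|_\alpha\mid w\in A_r,\ \ell(w)>\beta\}}\subseteq\{0,1\}^\alpha.
\]
Call the sequence \emph{admissible} if $\lambda(\pi L)>0$. There are at most $\cc$ admissible sequences, so we can assign to each a different point $y\in D_\alpha\cap\pi L$. These points form $Y_\alpha$. Choose $c(y)$ with $c(y)|_\alpha\in L$. Since $\{0,1\}^\alpha$ is metrizable, there are points $z_j(y)$ that visit every $A_r$ infinitely often, satisfy the first two conditions in \eqref{eq:ladder}, and have
\begin{equation}\label{eq:colour}
c(z_j)|_\alpha\longrightarrow c(y)|_\alpha.
\end{equation}

\emph{Step 2: intersections of stable sets.} For $F\subseteq Y$, put
\[
F^*=\bigcap_{\beta<\omega_1}\overline{\{c(w)\mid w\in F,\ \ell(w)>\beta\}}\subseteq Z.
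\]
If a cylinder $C$ involves only coordinates $\le\beta$, then $F_{C,\beta}=\{y\mid\ell(y)>\beta,\ c(y)\in C\}$ is stable by \eqref{eq:colour}, and $F_{C,\beta}^*=C$. Moreover, compactness of $C$ gives
\begin{equation}\label{eq:avoid}
C\cap F^*=\emptyset\quad\Longrightarrow\quad F_{C,\beta}\cap F=\emptyset\ \text{ for large }\beta.
\end{equation}
We claim that for stable sets $F_1,F_2,\dots$,
\begin{equation}\label{eq:meet}
m\Big(\bigcap_rF_r^*\Big)>0\quad\Longrightarrow\quad\bigcap_rF_r\ne\emptyset.
\end{equation}
Start with $\beta_0=\omega$. Given $\beta_t$, consider each $r$ and each cylinder $C$ that meets $F_r^*$ and involves only coordinates below $\beta_t$. Pick $w\in F_r$ with $c(w)\in C$ and $\ell(w)>\beta_t$. This requires countably many points, so there is a countable $\beta_{t+1}>\beta_t$ above all their levels. Let $\alpha=\sup_{t<\omega}\beta_t$, and let $A_r\subseteq F_r$ consist of all points picked for $r$. The corresponding set $L$ contains the restriction to $\alpha$ of every point of $\bigcap_rF_r^*$. Hence $(A_r)$ is admissible. By stability, the point assigned to it lies in every $F_r$, which proves \eqref{eq:meet}.

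If a cylinder $C$ misses $(\bigcap_rF_r)^*$, then \eqref{eq:avoid} and \eqref{eq:meet}, applied to $F_{C,\beta},F_1,F_2,\dots$, show that $C\cap\bigcap_rF_r^*$ is null. Every open subset of $Z$ is, up to a null set, a countable union of cylinders contained in it. Therefore
\begin{equation}\label{eq:cap}
\Big(\bigcap_rF_r\Big)^*=\bigcap_rF_r^*\quad\text{up to an $m$-null set.}
\end{equation}

\emph{Step 3: the measure.} We work in the complete Boolean algebra of Borel subsets of $Z$ modulo null sets. For $E\subseteq Y$, let $E^\bullet$ be the supremum of the upward directed family $\{F^*\mid F\subseteq E\text{ stable}\}$. By \eqref{eq:meet}, $E^\bullet$ and $(Y\setminus E)^\bullet$ are disjoint. Let $\Sigma$ be the family of all $E$ for which they are complementary. It is closed under complements. By \eqref{eq:avoid}, it contains every stable set $F$, and $F^\bullet=F^*$.

Let $E=\bigcap_rE_r$ with $E_r\in\Sigma$. Given $\varepsilon>0$, choose stable $F_r\subseteq E_r$ with $m(E_r^\bullet\setminus F_r^*)<\varepsilon2^{-r}$. By \eqref{eq:cap}, $E^\bullet$ contains $\bigcap_rF_r^*$. Letting $\varepsilon\to0$ yields $E^\bullet=\inf_rE_r^\bullet$. Also, $(Y\setminus E)^\bullet$ contains each $(Y\setminus E_r)^\bullet$, so $E\in\Sigma$. Thus $\Sigma$ is a $\sigma$-algebra on which $E\mapsto E^\bullet$ preserves complements and countable intersections. Consequently, $\rho(E)=m(E^\bullet)$ is a probability measure. The stable sets
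\[
G_\xi=\{y\in Y\mid\ell(y)>\xi,\ c(y)_\xi=1\}
\]
satisfy (a), because $G_\xi^*=\{u\in Z\mid u_\xi=1\}$.

\emph{Step 4: the balls.} We choose them by recursion on the level so that (b) holds. There is nothing to do unless $\ell(y)$ is a limit. In that case, list the ordinals below $\ell(y)$ as $\xi_0,\xi_1,\dots$. By (b) for $z_j$, there is a ball $B_j(y)$ as in \eqref{eq:ladder} such that $V(z_j)\cap B_j(y)\subseteq G_{\xi_r}$ whenever $r\le j$ and $z_j\in G_{\xi_r}$. If $y\in G_\xi$, then $\xi<\ell(y)$, and $z_j\in G_\xi$ for large $j$ by \eqref{eq:colour}. So $V(z_j)\cap B_j(y)\subseteq G_\xi$ for all but finitely many $j$. A small ball around $y$ misses the exceptional $B_j(y)$.
\end{proof}

The next result transfers $\rho$ to a set of measures.

\begin{proposition}\label{prop:transfer}
Let $Y\subseteq Y'\subseteq D$, and let $\tau_0,\dots,\tau_n$ be topologies on $Y'$ containing the usual one. Suppose that for every $y\in Y$,
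\begin{enumerate}
\item[(i)] $z_j(y)\to y$ in each $\tau_i$ if $\ell(y)$ is a limit;
\item[(ii)] there are sets $W_i(y)\ni y$, open and closed in $\tau_i$, with $\bigcap_{i=0}^nW_i(y)\subseteq V(y)$.
\end{enumerate}
Let $X$ be a space containing the translates $(Y',\tau_i)+2i$, $i=0,\dots,n$, as open and closed subspaces. Then no kernel on $\Emp_{n+1}(X)$ or on $\M_1(X)$ is characteristic.
\end{proposition}

\begin{proof}
Define a map from $Y$ into either of these spaces by
\begin{equation}\label{eq:J}
J(y)=\frac1{n+1}\sum_{i=0}^n\delta_{y+2i}.
\end{equation}
By (i), $J(z_j(y))\to J(y)$ weakly. Preimages of closed sets are therefore stable, and $\Xi=J\#\rho$ is a Borel probability measure.

For $y\in G_\xi$, take $B$ from Lemma \ref{lem:core}(b). The set $A=\bigcup_i((W_i(y)\cap B)+2i)$ is open and closed in $X$. Hence $\{\mu\mid\mu(A)>n/(n+1)\}$ is weakly open. Its preimage under $J$ contains $y$ and, by (ii), lies in $V(y)\cap B\subseteq G_\xi$. Taking the union over $y\in G_\xi$, we obtain an open set $U_\xi$ with $J^{-1}(U_\xi)=G_\xi$. Then $\Xi(U_\xi\triangle U_\eta)=1/2$ for $\xi\ne\eta$. Thus $L^2(\Xi)$ is not separable, and Lemma \ref{lem:L2}(c) applies.
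\end{proof}

The topologies $\tau_i$ will all be obtained in the same way. We start with a first countable topology $\sigma$. We then define sets $W(y)\ni y$ recursively, so that $W(y)\setminus\{y\}$ is a union of $\sigma$-open sets and of sets $W(z)\cap O$, where $z$ precedes $y$ and $O$ is $\sigma$-open. By induction, each $w\in W(y)$ has a $\sigma$-neighbourhood $O$ with $W(w)\cap O\subseteq W(y)$. In the topology generated by $\sigma$ and all the $W(y)$, it follows that
\begin{equation}\label{eq:base}
\{W(y)\cap O\mid y\in O\in\sigma\}\quad\text{is a neighbourhood base at }y.
\end{equation}
In particular, this topology is first countable.

\subsection{An example in ZFC}

\begin{proof}[Proof of Theorem \ref{thm:ZFC}]
Suppose first that there is a diffuse probability measure $\rho_0$ on all subsets of $D$. Let $\tau_0$ and $\tau_1$ be the topologies on $D$ generated by the intervals $[a,b)$ and $(a,b]$, respectively. Let $X$ be the topological sum of $(D,\tau_0)$ and $(D,\tau_1)+2$. Its open sets differ from usual open sets by countable sets. So $X$ has the usual Borel sets, and $k_1$ is integrally strictly positive definite. The sets $D\cap[y,\infty)$ and $D\cap(-\infty,y]$ are open and closed in the respective topologies and meet only in $y$. As in the proof of Proposition \ref{prop:transfer}, every subset of $D$ is the preimage of an open set under the map \eqref{eq:J} with $n=1$. Hence $L^2(J\#\rho_0)$ is isometric to $L^2(\rho_0)$, and the claim follows from (GS) and Lemma \ref{lem:L2}(c).

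For the rest of the proof, we may therefore assume that
\begin{equation}\label{eq:free}
\text{every finite diffuse measure on all subsets of a set of cardinality $\le\cc$ is zero.}
\end{equation}

\emph{The topologies.} Let $\sigma$ be the topology on $Y$ generated by the balls and the sets $\{\ell\le\beta\}$ and $\{\ell>\beta\}$. For $y$ of limit level and $j\ge1$, put
\begin{align*}
Q_j(y)&=\{w\in Y\mid\ell(z_{j-1})<\ell(w)\le\ell(z_j)\},\\
C_{0,j}(y)&=\{w\in Q_j(y)\mid d(w,y)<d(z_j,y),\ w>y\},\\
C_{1,j}(y)&=\{w\in Q_j(y)\mid d(w,y)<d(z_j,y),\ w<y\}.
\end{align*}
These sets are open and closed in $\sigma$, since $y\notin Q_j(y)$. For $i=0,1$, let $\tau_i$ be generated by $\sigma$ and the sets
\[
W_i(y)=\{y\}\cup\bigcup_{j\ge1}\Big(C_{i,j}(y)\cup\big(W_i(z_j)\cap B_j(y)\cap Q_j(y)\big)\Big).
\]
By \eqref{eq:base}, each $\tau_i$-neighbourhood of $y$ contains $z_j$ and $C_{i,j}(y)$ for large $j$. The sets $Q_j(y)$ are disjoint. For fixed $j$, so are $C_{0,j}(y)$, $C_{1,j}(y)$ and $B_j(y)$. Induction on the level therefore gives $W_0(y)\cap W_1(y)\subseteq V(y)$.

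We show by induction that $W_i(y)$ is $\tau_i$-closed. Let $\ell(y)$ be a limit and $w\notin W_i(y)$. If $\ell(w)\le\ell(z_0)$ or $\ell(w)>\ell(y)$, the same condition defines a neighbourhood of $w$ missing $W_i(y)$. If $w\in Q_j(y)$, we use that $Q_j(y)$ is open and that $W_i(y)\cap Q_j(y)$ is closed by the induction hypothesis. If $\ell(w)=\ell(y)$, choose $j$ with $d(z_j,y)<d(w,y)$. Then $\{v\mid\ell(v)>\ell(z_j),\ d(v,y)>d(z_j,y)\}$ is a neighbourhood of $w$ missing $W_i(y)$.

Thus each $\tau_i$ has a base of open and closed sets and is completely regular. Proposition \ref{prop:transfer} applies to the topological sum $X$ of $(Y,\tau_0)$ and $(Y,\tau_1)+2$. It remains to show that $k_1$ is integrally strictly positive definite on $X$.

\emph{The measures on $X$.} Let $\mu$ be a diffuse finite non-negative Borel measure on $(Y,\tau_i)$. Since $W_i(y)$ contains no other point of level $\ell(y)$, every subset of a level $Y_\alpha$ is Borel. By \eqref{eq:free}, $\mu(Y_\alpha)=0$. The complement of a closed unbounded set $\Gamma\subseteq\omega_1$ is a disjoint union of countable open intervals. Their preimages under $\ell$ are open null sets, and all unions of these preimages are Borel. A second application of \eqref{eq:free} gives
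\begin{equation}\label{eq:club}
\mu\{y\mid\ell(y)\notin\Gamma\}=0.
\end{equation}

Let $F$ be $\tau_i$-closed. The closures in $D$ of the sets $F\cap\{\ell>\beta\}$ decrease with $\beta$. As $D$ is second countable, they all equal one closed set $K$ from some $\beta_0<\omega_1$ on. In particular, $\mu(F\setminus K)=0$. For every $\beta$, choose a countable $h(\beta)>\beta$ such that the closure of $F\cap\{\beta<\ell<h(\beta)\}$ contains $K$. The limit ordinals $\gamma$ with $h(\beta)<\gamma$ for all $\beta<\gamma$ form a closed unbounded set $\Gamma_0$. The set $\Gamma$ of its limit points is also closed and unbounded.

Suppose that $y\in K\cap Y$ has level in $\Gamma$ and is an accumulation point of $K$ from both sides. For infinitely many $j$, the interval $(\ell(z_{j-1}),\ell(z_j)]$ meets $\Gamma_0$. For these $j$, we have $h(\ell(z_{j-1}))<\ell(z_j)$, so the closure of $F\cap Q_j(y)$ contains $K$. It follows that $F$ meets $C_{i,j}(y)$ for infinitely many $j$, and hence $y\in F$. Only countably many points of $K$ are isolated from one side. Together with \eqref{eq:club}, this proves that $F$ and $K\cap Y$ differ by a $\mu$-null set.

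Finally, let $\nu\in\M(X)$ satisfy $\Phi_{k_1}(\nu)=0$. The Gaussian kernel is integrally strictly positive definite on $\R$, so $\nu$ vanishes on the usual Borel sets. Apply the preceding argument to the diffuse part of $|\nu|$, and adjust $K$ on the countable set of point masses. This shows that every closed subset of $X$ differs from a usual Borel set by a $|\nu|$-null set. Hence $\nu$ vanishes on all closed sets, and $\nu=0$.
\end{proof}

\subsection{A locally compact example}

\begin{proof}[Proof of Theorem \ref{thm:CH}]
Put $s(y)=\{z_j(y)\mid j\ge0\}$ if $y\in Y$ has limit level, and $s(y)=\emptyset$ for all other $y\in D$. By CH, $D$ is an increasing union of $\omega_1$ countable sets, each containing $s(y)$ along with $y$. Well-order $D$ first by the least of these sets containing a point, then by level (taken as $0$ outside $Y$), and then by any fixed well-ordering. This gives an enumeration $(y_\gamma)_{\gamma<\omega_1}$ of $D$ in which $s(y)$ precedes $y$. Let $(A_\beta)_{\beta<\omega_1}$ list the countable subsets of $D$.

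For $y=y_\gamma$, consider the sets $A_\beta$, $\beta<\gamma$, that consist of predecessors of $y$ and have $y$ in their closure. There are countably many. If there is at least one, choose distinct predecessors $v_1,v_2,\dots$ of $y$ that converge to $y$, such that each of these sets contains infinitely many $v_t$ with even $t$ and infinitely many with odd $t$. Otherwise choose no points. Put
\[
s_i(y)=s(y)\cup\{v_t\mid t\equiv i\bmod2\},\quad i=0,1.
\]
Then $s_0(y)\cap s_1(y)=s(y)$. Each shell around $y$ contains only finitely many points of $s_0(y)\cup s_1(y)$. We can therefore put pairwise disjoint balls $B(y,z)\not\ni y$ around these points $z$, with $B(y,z_j)\subseteq B_j(y)$. Let $\tau_i$ be generated by the usual topology of $D$ and the sets
\[
W_i(y)=\{y\}\cup\bigcup_{z\in s_i(y)}\big(W_i(z)\cap B(y,z)\big).
\]

By induction, $W_i(y)$ is compact in the usual topology, and each $w\in W_i(y)$ lies in a ball $B$ with $W_i(w)\cap B=W_i(y)\cap B$. By \eqref{eq:base}, $\tau_i$ induces the usual topology on $W_i(y)$. So $W_i(y)$ is compact and open in $\tau_i$, and $\tau_i$ is locally compact. Moreover, every neighbourhood of $y$ contains all but finitely many points of $s_i(y)$. Since the balls $B(y,z)$ are disjoint, induction also gives $W_0(y)\cap W_1(y)\subseteq V(y)$ for $y\in Y$.

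Let $F$ be $\tau_i$-closed, let $\overline F$ be its usual closure, and choose $A_\beta\subseteq F$ dense in $\overline F$. All but countably many $y_\gamma\in\overline F$ have $\gamma>\beta$ and come after all points of $A_\beta$. For these points, $s_i(y_\gamma)\cap F$ is infinite, so $y_\gamma\in F$. Thus $\overline F\setminus F$ is countable, and $\tau_i$ has the usual Borel sets.

Let $X$ be the topological sum of $(D,\tau_0)$, of $(D,\tau_1)+2$, and of the remaining open subset of $\R$ with its usual topology. This space is locally compact and has the usual Borel sets. Proposition \ref{prop:transfer} with $Y'=D$ completes the proof.
\end{proof}

\subsection{Kernels on empirical measures}

\begin{proof}[Proof of Theorem \ref{thm:n}]
We first choose the sets $D_\alpha$ so that their union, and hence $Y$, has the following property of Sierpi\'nski type.
\begin{enumerate}
\item[(S)] For every $p\ge1$ and every $\lambda^p$-null set $N\subseteq D^p$, there is a countable set $T$ such that each point of $N\cap Y^p$ has two equal coordinates or a coordinate in $T$.
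\end{enumerate}
Using CH, list the permutation invariant Borel null sets of all dimensions as $N_\beta\subseteq D^{p_\beta}$, $\beta<\omega_1$. We pick distinct points $x_\gamma$, $\gamma<\omega_1$, such that the section of $N_\beta$ at $(x_{\gamma_1},\dots,x_{\gamma_r})$ is null whenever $\beta\le\gamma_1<\dots<\gamma_r$ and $r\le p_\beta$. For $r=p_\beta$, this means that the tuple is not in $N_\beta$. At each stage there are countably many conditions, and by Fubini's theorem almost every point satisfies them. So $x_\gamma$ can be taken from a prescribed closed set of positive measure and allotted to a prescribed $D_\alpha$. We treat each such pair of prescriptions $\omega_1$ times. Then the $D_\alpha$ are as required, and (S) holds for $N\subseteq N_\beta$ with $T=\{x_\gamma\mid\gamma<\beta\}$.

Apply Lemma \ref{lem:core} to these sets. For $y\in Y$, let $R(y)$ be the set of $q$ for which $S_q(y)$ contains some $z_j(y)$. By \eqref{eq:ladder}, it has asymptotic density zero. For $i=0,\dots,n$, let $\tau_i$ be generated by the usual topology of $Y$ and the sets
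\[
W_i(y)=\{y\}\cup\bigcup_{\substack{q\notin R(y)\\ q\not\equiv i\ (\mathrm{mod}\ n+1)}}\big(S_q(y)\cap Y\big)\cup\bigcup_j\big(W_i(z_j)\cap B_j(y)\big).
\]
Considering one shell at a time, we see by induction that $W_i(y)$ is closed in the usual topology of $Y$ and that $\bigcap_iW_i(y)=V(y)$. By \eqref{eq:base}, $z_j(y)\to y$ in each $\tau_i$. Thus the topological sum $X$ of the spaces $(Y,\tau_i)+2i$ is a refinement. By Proposition \ref{prop:transfer}, no kernel on $\Emp_{n+1}(X)$ is characteristic.

For $I\subseteq\{0,\dots,n\}$, let $\tau_I$ be generated by the $\tau_i$, $i\in I$. We claim that if $I_1,\dots,I_p$ are non-empty and $|I_1|+\dots+|I_p|\le n$, then every open subset $U$ of $\prod_{r=1}^p(Y,\tau_{I_r})$ is a usual Borel subset of $Y^p$. We use induction on $p$, the case $p=0$ being trivial.

Let $O$ be the largest usual open subset of $D^p$ with $O\cap Y^p\subseteq U$, and let $(y_1,\dots,y_p)\in U$. For infinitely many $q$, none of $q+1,\dots,q+n+1$ lies in $\bigcup_rR(y_r)$. Choose $q_r$ among these numbers with residue modulo $n+1$ outside $I_r$. Then $S_{q_r}(y_r)\cap Y\subseteq W_i(y_r)$ for all $i\in I_r$. By \eqref{eq:base}, $\prod_rS_{q_r}(y_r)\subseteq O$ if $q$ is large. This product occupies a proportion of at least $2^{-(n+1)p}$ of the set of points whose coordinates agree with $y_1,\dots,y_p$ in the first $q$ places. Hence no point of $U$ is a density point of $D^p\setminus O$. By martingale convergence, $U\setminus O$ is null.

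By (S), $U\setminus O$ is covered by countably many slices of the form $\{y_r=t\}$ or $\{y_r=y_{r'}\}$. Each slice is a product of the same kind with $p-1$ factors. In the second case, $I_r$ and $I_{r'}$ are replaced by their union. By the induction hypothesis, $U$ meets each slice in a usual Borel set. As $U$ is the union of these sets and $O\cap Y^p$, the claim follows.

Consequently, $X^p$ has the usual Borel sets for $1\le p\le n$. In particular, $k_1$ is characteristic on $X$. Also, all sets in $\E$ are Borel, because $\mu\mapsto\mu(A)$ is lower semicontinuous for every usual open set $A$. Conversely, an open subset of $\Emp_p(X)$ pulls back to an open, and hence usual Borel, subset of $X^p$. The order statistics of an empirical measure are $\E$-measurable, so the original set belongs to $\E$. The Borel $\sigma$-algebra of $\Emp_p(X)$ is therefore $\E$. A non-zero signed measure on $(\Emp_p(X),\E)$ has a non-zero image on $(\M_1(X),\E)$, and Theorem \ref{thm:positive} completes the proof.
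\end{proof}

\section{Discussion}\label{sec:discussion}

Whether the construction \eqref{eq:k2} preserves characteristic kernels depends on the $\sigma$-algebra on the set of measures. Random measures and finite point processes are usually defined through the evaluation $\sigma$-algebra. For them, Theorem \ref{thm:positive} gives a necessary and sufficient condition, and with it strictly proper kernel scores. The theorem can also be iterated to distributions of distributions. For the Borel sets of weak convergence, Theorem \ref{thm:ZFC} shows that some hypothesis on the space is unavoidable, and Theorem \ref{thm:CH} shows that local compactness cannot be proved to suffice. We do not know whether CH can be removed from Theorem \ref{thm:CH} or Theorem \ref{thm:n}. In particular, it remains open whether ZFC alone provides a locally compact counterexample.

\end{document}
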